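# Safe occlusion: matching the better of a Markov chain and its occlusion process with √n restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The occlusion process replaces states of an MCMC chain with exact draws from the target restricted to the current region, and leaves the chain itself alone. The resulting estimator can be far better or far worse than the ordinary average. We ask how often the chain must be restarted from these draws to be sure of doing as well as the better of the two. For bounded functions and reversible chains with relaxation time at most $\tau$, we show that $n$ steps and $r$ restarts leave an additional root mean squared error of minimax order $1/(1+r+n/\tau)$. Hence order $\sqrt n$ restarts are necessary and sufficient to keep the $n^{-1/2}$ rate when nothing is known about mixing. Without restarts the run length must be of order $\tau^2$, and restarts made blindly must number of order $n$. The optimal use of restarts is achieved by a simple non-reversible sampler, which is unbiased and matches the optimal control variate combination without estimating it.

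## 1 Introduction

An average over a Markov chain Monte Carlo (MCMC) run is only as accurate as the autocorrelations of the chain allow. The *occlusion process* of Hird and Maire [2024] attacks these correlations without touching the chain. It partitions the state space into regions. Whenever it can, it reports in place of the state $X_t$ a fresh draw from the target $P$ restricted to the region containing $X_t$. Call the reported state $Z_t$.

A run therefore gives two unbiased estimates of $\mu=P(f)$: the plain average of $f(X_t)$ and the occluded average of $f(Z_t)$. Either can have much the larger variance, and the user is not told which. The exact draws offer a remedy that occlusion leaves unused, since the chain can be *restarted* from one of them. We ask how many restarts it takes to be sure of doing as well as the better estimate.

Suppose that $0\le f\le1$, that the chain is reversible with relaxation time at most $\tau$, and that the better average has asymptotic variance at most one. Up to universal constants, our answer for $n$ steps and $1\le r\le n$ is as follows.

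| Use of the exact draws | Minimax root mean squared error | Error is $O(n^{-1/2})$ when |
|---|---|---|
| No restarts, any estimator | $n^{-1/2}+\min\{1,\tau/n\}$ | $n\gtrsim\tau^2$ |
| $r$ blind restarts, $\tau$ unrestricted | $r^{-1/2}$ | $r\gtrsim n$ |
| $r$ restarts, $\tau$ unrestricted | $n^{-1/2}+1/r$ | $r\gtrsim\sqrt n$ |

A restart is blind if it is decided before the current state and draw are seen. The last row is attained by what we call the *ledger process*. It keeps a running total of $f(X_t)-f(Z_t)$. When the total is about to leave a prescribed interval, it swaps $X_t$ with $Z_t$ and carries on. The two averages are thereby forced to agree. We show that the swaps spoil neither of them, so both are as accurate as the better one.

Control variate methods would treat $f(X_t)-f(Z_t)$ as a control and estimate its coefficient from the run [Dellaportas and Kontoyiannis, 2012, Belomestny et al., 2020]. The first row of the table limits every such method. It also shows that running for many relaxation times is not enough.

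History-dependent samplers use running statistics to steer a chain [Doshi et al., 2023, Hu et al., 2026, Ding and Anantharam, 2026]. They alter the transition rule at every step, whereas we use the kernel as a black box and count our interventions. The ingredients of the ledger process are classical. Letting an auxiliary variable integrate a centred statistic is the idea of the Nosé–Hoover thermostat [Hoover, 1985]. Reversing direction upon a rejection comes from the guided walk [Gustafson, 1998], and acting only at a boundary recalls the big stick design [Soares and Wu, 1983]. Our variance bound uses forward and backward martingales [Lyons and Zheng, 1988], and reflects the principle that irreversible perturbations do not increase asymptotic variance [Rey-Bellet and Spiliopoulos, 2016].

The closest earlier samplers feed restricted draws back into the chain at a fixed positive rate. They include the equi-energy sampler [Kou et al., 2006], the Kick-Kac samplers [Douc et al., 2023] and the group-averaged chains of Choi et al. [2025]. For the last of these, the asymptotic variance is shown not to increase for functions that are constant on the regions, with an additive bound for other functions. Our results differ in three ways. Firstly, they hold for every square integrable function at every run length. Secondly, they need restarts at only a vanishing fraction of the steps. Thirdly, they come with matching lower bounds. A rate close to $1/r$ also appears in Aldous and Bandyopadhyay [2001], who build confidence intervals from $r$ chains started at exact draws from $P$. We have only restricted draws, and the masses of the regions are unknown.

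### 1.1 Notation

The state space $\mathsf X$ is partitioned into regions $\mathsf X_1,\dots,\mathsf X_R$ of positive mass. We write $\rho(x)$ for the region of $x$ and $P_i:=P(\cdot\mid\mathsf X_i)$. The *resolution* of $f$ is $\overrightarrow Pf(x):=P_{\rho(x)}(f)$.

Throughout, $K$ is a $P$-reversible Markov kernel. It has *relaxation time at most* $\tau\in[1,\infty]$ if its norm on the centred functions in $L^2(P)$ is at most $1-1/\tau$. Thus $\tau=\infty$ is no restriction. It is *positive* if its spectrum is non-negative. All processes start in equilibrium.

We write $\|\cdot\|_q$ for $L^q$ norms, $\|\cdot\|:=\|\cdot\|_2$, $|\cdot|$ for the Euclidean norm and $\mathrm{sd}$ for standard deviation. The letters $c,C$ denote positive universal constants which may change from line to line, and $\asymp$ denotes equality up to such constants.

### 1.2 Paper Structure

Section 2 recalls the occlusion process and shows that it can do harm. Section 3 defines the ledger process and bounds its variance in Theorem 4. Section 4 gives an estimator that needs no restarts and no tuning. Section 5 shows that these two constructions together are optimal (Theorem 9) and that blind restarts are not (Theorem 10). The proofs are collected in Appendix A.

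## 2 The occlusion process

Let $\alpha(i)\in[0,1]$ be the probability of occluding a state in region $i$, and put
$$T(x\to dz):=(1-\alpha(\rho(x)))\,\delta_x(dz)+\alpha(\rho(x))\,P_{\rho(x)}(dz).$$
We record the occlusion process as the pairs $W_t=(X_t,Z_t)$. Its kernel and equilibrium distribution are
$$K_{\rm occ}((x,z)\to(dx',dz')):=K(x\to dx')T(x'\to dz'),\qquad P_{\rm occ}(dx,dz):=P(dx)T(x\to dz).$$
The kernel $K_{\rm occ}$ is $P_{\rm occ}$-reversible. Since it averages a function over $z$ and then applies $K$, it inherits any bound on the relaxation time of $K$. The measure $P_{\rm occ}$ is invariant under the *swap* $w=(x,z)\mapsto\bar w=(z,x)$.

For $u\in L^2(P_{\rm occ})$, let $v_n(u)$ be the variance of $n^{-1}\sum_{t=1}^nu(W_t)$ along the occlusion process. Let $e_u$ be the spectral measure of $u-P_{\rm occ}(u)$ under $K_{\rm occ}$. The asymptotic variance is [Kipnis and Varadhan, 1986]
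$$\sigma^2(u):=\lim_{n\to\infty}nv_n(u)=\int a(\lambda)\,e_u(d\lambda)\in[0,\infty],\qquad a(\lambda):=\frac{1+\lambda}{1-\lambda}.\tag{1}$$

Given $f\in L^2(P)$, define
$$d(x,z):=f(x)-f(z),\qquad f_\theta(x,z):=f(x)-\theta d(x,z),\qquad\sigma_\theta:=\sigma(f_\theta),$$
and let $\hat\mu_\theta$ be the average of $f_\theta$ over $n$ steps of the occlusion process. Then $\hat\mu_0$ is the plain estimator and $\hat\mu_1$ is the occluded estimator. For centred $f$ and $t\ge1$, conditioning on the chain gives
$$\mathrm{Cov}(f(Z_0),f(Z_t))=\langle Tf,K^tTf\rangle_P.\tag{2}$$

**Example 1.** Let $P$ be uniform on $\{1,2,3\}$, with regions $\{1\},\{2,3\}$ and $\alpha\equiv1$. Let $E$ resample uniformly within the sets $\{1,2\}$ and $\{3\}$. The kernel $K=(1-1/\tau)E+P/\tau$ is positive, and (2) gives
$$f=(0,1,-1):\qquad\sigma_0^2=\tfrac23+(\tau-1),\quad\sigma_1^2=\tfrac23;$$
$$f=(1,-1,0):\qquad\sigma_0^2=\tfrac23,\quad\sigma_1^2=\tfrac23+\tfrac14(\tau-1).$$

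That conditioning can increase the variance of an MCMC average goes back to Geyer [1995]. The second function answers Open Question 3 of Hird and Maire [2024] affirmatively. It also contradicts their Lemma 4, since $\overrightarrow Pf$ has asymptotic variance $\frac12+\frac14(\tau-1)$. The proof of that lemma equates conditioning on the whole sequence of regions with conditioning on the current region. We use none of the variance formulae derived in that way.

Such harm is possible unless the chain and the partition are exactly compatible.

**Proposition 2.** *Let $\tau<\infty$, and let $\mathsf V\subseteq L^2(P)$ consist of the centred functions that are constant on each region with $\alpha(i)>0$. If $K\mathsf V\not\subseteq\mathsf V$, then $\sigma_1>\sigma_0$ for some $f\in L^2(P)$.*

The proof is in Section A.1.

## 3 The ledger process

### 3.1 Definition

Choose a function $\phi:\mathsf X\to\mathbb R^p$ to track, with coordinates in $L^2(P)$, and put $D(x,z):=\phi(x)-\phi(z)$. Choose a probability density $\nu$ on $\mathbb R^p$ with mean zero and covariance $\ell^2I$. The process carries a balance $B_t\in\mathbb R^p$. It distinguishes the pair $W_t$ produced at step $t$ from the pair $W_t^+=(X_t^+,Z_t^+)$ from which it continues.

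> **Algorithm 1: the ledger process**
>
> Draw $W_0^+\sim P_{\rm occ}$ and $B_0\sim\nu$ independently. For $t=1,\dots,n$:
>
> 1. Draw $X_t\sim K(X_{t-1}^+\to\cdot)$ and $Z_t\sim T(X_t\to\cdot)$.
> 2. With probability $\min\{1,\nu(B_{t-1}+D(W_t))/\nu(B_{t-1})\}$, set $W_t^+=W_t$ and $B_t=B_{t-1}+D(W_t)$.
> 3. Otherwise swap: set $W_t^+=\bar W_t$ and $B_t=B_{t-1}$.
>
> Output $\displaystyle\hat\mu_{\rm led}:=\frac1{2n}\sum_{t=1}^n\big(f(X_{t-1}^+)+f(X_t)\big)$.

The rule in the introduction is the case in which $\phi=f$ and $\nu$ is uniform on an interval. The output is the ordinary average along the chain, with half weight at the ends of each unbroken run. The draws from the $P_i$ can still be produced by other threads and queued by region. Except at a swap, the thread running the chain reads only $\phi(Z_t)$.

**Proposition 3.** *For every $t\ge1$, both $(W_t,B_{t-1})$ and $(W_t^+,B_t)$ have law $P_{\rm occ}\otimes\nu$. The probability of a swap at step $t$ is*
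$$\int P_{\rm occ}(dw)\int\big(\nu(b)-\nu(b+D(w))\big)^+\,db.\tag{3}$$

For the proof see Section A.2.1. Proposition 3 shows that $\hat\mu_{\rm led}$ is unbiased.

### 3.2 Variance of the ledger estimator

**Theorem 4.** *Let $K$ be any $P$-reversible kernel and let $f\in L^2(P)$. For $\beta\in\mathbb R^p$ put $u_\beta(x,z):=f(x)-\beta^\top D(x,z)$. Then for every $n\ge1$ and every $\beta$,*
$$\mathrm{sd}(\hat\mu_{\rm led})\le\min\left\{\frac{\sigma(u_\beta)}{\sqrt n},\ \sqrt{2v_n(u_\beta)}\right\}+\frac{2\ell|\beta|+\|\beta^\top D\|}{n}.$$

The proof is in Section A.2.2. The algorithm does not involve $\beta$, so we may minimise the right-hand side over it. Taking $\beta=0$ gives $\mathrm{Var}(\hat\mu_{\rm led})\le\sigma_0^2/n$ with no remainder, for every function, whether or not it is tracked.

**Corollary 5.** *Let $0<r\le n$.*

1. *Let $0\le f\le1$, let $\phi=f$, and let $\nu$ be uniform on $[-n/(4r),n/(4r)]$. The expected number of swaps is at most $r$, and*
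$$\mathrm{sd}(\hat\mu_{\rm led})\le\min_{\theta\in[0,1]}\min\left\{\frac{\sigma_\theta}{\sqrt n},\ \sqrt2\,\mathrm{sd}(\hat\mu_\theta)\right\}+\frac1r.$$
2. *Let $\phi$ take values in $[0,1]^p$, and let $\nu$ be Gaussian with $\ell=n\sqrt p/(2r)$. The expected number of swaps is at most $r$. The same bound holds for every coordinate $f$ of $\phi$, with $\sqrt p/r+1/n$ in place of $1/r$.*

See Section A.2.3 for the proof. If $r/\sqrt n\to\infty$, however slowly, then part 1 matches the best combination of the two estimators with leading constant one. The remainder does not depend on the chain, the partition or the dimension of the state space.

**Example 6.** Consider the Ising experiment of Hird and Maire [2024, Section 5.2]. The magnetisation $f\in[-1,1]$ is odd, while the target and the regions are even. If $\alpha\equiv1$ then $Tf=0$, so $\sigma_1^2=\mathrm{Var}_P(f)$. After rescaling $f$, Corollary 5 gives
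$$\mathrm{sd}(\hat\mu_{\rm led})\le\sqrt{\mathrm{Var}_P(f)/n}+2/r$$
for the Metropolis chain, on any graph and at any temperature. For the anticorrelated Wolff chain, they found that occlusion can increase the variance. The ledger estimator has variance at most $\sigma_0^2/n$ there, for any $\alpha$.

## 4 Estimation without restarts

If we may not force the two averages to agree, we can look for a stretch of the run on which they happen to agree.

For $u\in L^2(P_{\rm occ})$ put $\Sigma_m(u):=\sum_{t=1}^mu(W_t)$ along the occlusion process, interpolated linearly to real $m\in[0,n]$. Let $[t_1,t_2]$ be the longest subinterval of $[0,n]$ with $\Sigma_{t_1}(d)=\Sigma_{t_2}(d)$, taking the leftmost in case of a tie. Put
$$\tilde\mu:=\frac{\Sigma_{t_2}(f_0)-\Sigma_{t_1}(f_0)}{t_2-t_1},\qquad\hat\mu_{\rm win}:=\mathrm{median}\{\hat\mu_0,\hat\mu_1,\tilde\mu\},$$
with $\tilde\mu:=\hat\mu_0$ if $t_1=t_2$. We call $\hat\mu_{\rm win}$ the *window estimator*.

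**Theorem 7.** *If $0\le f\le1$ and $K$ has relaxation time at most $\tau<\infty$, then for all $n\ge1$,*
$$\|\hat\mu_{\rm win}-\mu\|\le C\left(\min_{\theta\in[0,1]}\frac{\sigma_\theta}{\sqrt n}+\frac\tau n\right).$$

The proof is in Section A.3. The estimator uses no knowledge of $\tau$ and has no batch size or lag window.

## 5 The number of restarts required

### 5.1 General schemes

We now give a competing method complete knowledge of the restricted distributions, and let it restart wherever it likes.

**Definition 8.** A *scheme* is a randomised algorithm which is told $\mathsf X$, the regions, $\alpha$, $f$ and every $P_i$. It is not told $K$ or the masses $P(\mathsf X_i)$. It receives $X_0\sim P$. For $t=1,\dots,n$ it chooses a point $X_{t-1}^+$ and receives $X_t\sim K(X_{t-1}^+\to\cdot)$. It then outputs an estimate $\hat\mu$. A *restart* is a step with $X_{t-1}^+\ne X_{t-1}$.

Let $\mathcal C(s,\tau)$ be the class of problems in which $0\le f\le1$, the relaxation time is at most $\tau$, and $\min\{\sigma_0,\sigma_1\}\le s$. Let $\mathcal R(n,r,s,\tau)$ be the infimum of $\sup_{\mathcal C(s,\tau)}\|\hat\mu-\mu\|$ over schemes making at most $r$ restarts in expectation on each problem of the class.

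**Theorem 9.** *For $n\ge1$, $0\le r\le n$, $1\le s<\infty$ and $s^2\le\tau\le\infty$,*
$$\mathcal R(n,r,s,\tau)\asymp\frac1{\sqrt{1+n/s^2}}+\frac1{1+r+n/\tau}.$$
*The lower bound holds already for positive kernels on finite spaces, with two regions, $\alpha\equiv1$ and $f$ an indicator.*

The proof is in Section A.4.1. The first term is the error of a user who is told which estimator to trust, and the second is the cost of not being told. For $n\ge s^2$, the second term is absorbed by the first exactly when
$$r+n/\tau\gtrsim\sqrt{n/s^2}.$$
In this sense one restart is worth one relaxation time of running, and the number required is the square root of the effective sample size.

The lower bound also covers the rejection samplers of Hird and Maire [2024, Section 4.1], which use draws from an approximation $Q$ and an unnormalised version $w$ of $dP/dQ$. In our examples take $w=1$ on $\mathsf X_1$, $w=M$ on $\mathsf X_2$, and $Q\propto P/w$. The regions are then level sets of $w$, and $w$ is the same in all the problems compared. As $M\to\infty$, any prescribed number of draws from $Q$ becomes indistinguishable in total variation from draws from $P_1$.

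### 5.2 Blind schemes

The obvious way to feed the draws back is to restart periodically, or on the toss of a coin. Call a scheme *blind* if it satisfies two conditions:

- It learns about the $P_i$ only through one draw $Z_t\sim T(X_t\to\cdot)$ per step.
- It decides whether $X_t^+$ will be $X_t$ or $Z_t$ before seeing either.

The decision may depend on the whole past, and the final estimator is arbitrary. Define $\mathcal R_{\rm blind}$ as above, using blind schemes only.

**Theorem 10.** *Under the conditions of Theorem 9, if $\tau\ge2n$ then*
$$\mathcal R_{\rm blind}(n,r,s,\tau)\asymp\frac1{\sqrt{1+n/s^2}}+\frac1{\sqrt{1+r}}.$$

The proof is in Section A.4.2. In the hard example, blind restarts move the chain along a path as a random walk, so they cover a distance of only $\sqrt r$.

## 6 Discussion

### 6.1 Summary

Occlusion can raise or lower the variance by a factor of order $\tau$. In the worst case, no treatment of its output recovers the better outcome until the run has length of order $\tau^2$. Order $\sqrt n$ restarts remove this dependence on $\tau$, provided that they respond to the values of $f$. The ledger process achieves this with one extra real variable.

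### 6.2 Extensions

Our proofs use reversibility, and we make no claim for other kernels. If the initial law has density at most $M$ with respect to $P$, the bounds on mean squared error and on expected swaps hold with an extra factor $M$. We have not optimised the constants in Theorems 7 and 9, nor tested the estimators numerically. For several functions we have only the upper bound in Corollary 5.

**Open Question 11.** For $p\le n$ and unrestricted partitions, are order $\sqrt{pn}$ restarts necessary to match the better estimator for each of $p$ functions in a single run?

## Appendix A: Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 2.** Work on the centred functions and put $\Gamma:=K(I-K)^{-1}$. By (2),
$$\sigma_0^2-\sigma_1^2=2\langle f,(\Gamma-T\Gamma T)f\rangle_P.$$
Suppose this form is non-negative. It vanishes on $\mathsf V$, which is the fixed space of $T$, so $\Gamma-T\Gamma T$ annihilates $\mathsf V$. Thus $T\Gamma v=\Gamma v$ for $v\in\mathsf V$, which says that $\Gamma\mathsf V\subseteq\mathsf V$. Being self-adjoint, $\Gamma$ then commutes with the projection onto $\mathsf V$. So does $K=I-(I+\Gamma)^{-1}$, contrary to the hypothesis. ∎

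### A.2 Proofs for Section 3

#### A.2.1 Proof of Proposition 3

Suppose $(W_{t-1}^+,B_{t-1})\sim P_{\rm occ}\otimes\nu$. Step 1 preserves this law. We compute the density of $(W_t^+,B_t)$ at $(w,b)$ with respect to $P_{\rm occ}\otimes\mathrm{Leb}$, a measure invariant under swaps and under the shift $(w,b)\mapsto(w,b+D(w))$.

Step 2 reaches $(w,b)$ from $(w,b-D(w))$ and contributes $\min\{\nu(b-D(w)),\nu(b)\}$. Step 3 reaches it from $(\bar w,b)$. Since $D(\bar w)=-D(w)$, it contributes $\nu(b)-\min\{\nu(b),\nu(b-D(w))\}$. The two contributions sum to $\nu(b)$, which completes the induction. Integrating the probability of step 3 gives (3). ∎

#### A.2.2 Proof of Theorem 4

**Lemma 12.** *Let $M$ be a $\pi$-reversible kernel. Let $U_1,V_1,\dots,U_n,V_n$ be a Markov chain, not necessarily homogeneous, in which $U_t\sim\pi$ and $V_t\sim M(U_t\to\cdot)$ for every $t$. If $g\in L^2(\pi)$ and $h=(I-M)g$, then*
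$$\Big\|\sum_{t=1}^n\big(h(U_t)+h(V_t)\big)\Big\|\le2\sqrt{n\,(\|g\|^2-\|Mg\|^2)}.$$

*Proof.* The summand equals $\xi_t+\xi_t'$, where
$$\xi_t:=g(V_t)-Mg(U_t),\qquad\xi_t':=g(U_t)-Mg(V_t).$$
The variable $\xi_t$ has mean zero given $U_t$ and all earlier states. By reversibility and the Markov property, $\xi_t'$ has mean zero given $V_t$ and all later states. Each of the two sequences is therefore orthogonal, and each term has second moment $\|g\|^2-\|Mg\|^2$. The triangle inequality finishes the proof. ∎

Along the ledger process put
$$A_n(u):=\frac1{2n}\sum_{t=1}^n\big(u(W_{t-1}^+)+u(W_t)\big).$$
With $u:=u_\beta-\mu$, which is centred, we have $\hat\mu_{\rm led}-\mu=A_n(u)+\beta^\top A_n(D)$. We bound the two terms separately.

*The term in $D$.* Whether or not there is a swap, $D(W_t)+D(W_t^+)=2(B_t-B_{t-1})$. Hence
$$2nA_n(D)=\big[2B_{n-1}+D(W_n)\big]-\big[2B_0-D(W_0^+)\big].$$
Proposition 3 then gives $\|\beta^\top A_n(D)\|\le(2\ell|\beta|+\|\beta^\top D\|)/n$.

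*The term in $u$.* Apply Lemma 12 with $U_t=(W_{t-1}^+,B_{t-1})$ and $V_t=(W_t,B_{t-1})$. Here $M$ applies $K_{\rm occ}$ and leaves the balance fixed. Since also $\|A_n(h)\|\le\|h\|$ for every $h$, any $g\in L^2(P_{\rm occ})$ satisfies
$$\|A_n(u)\|\le\|u-(I-K_{\rm occ})g\|+\sqrt{(\|g\|^2-\|K_{\rm occ}g\|^2)/n}.$$
For $m\ge1$ take $g=\psi(K_{\rm occ})u$, where $\psi(\lambda):=m/(m(1-\lambda)+1+\lambda)$ is bounded on $[-1,1]$. With $a=a(\lambda)$ as in (1), and integrands extended continuously to $\lambda=1$, this gives
$$\|A_n(u)\|\le\left(\int\frac{a^2}{(m+a)^2}\,de_u\right)^{1/2}+\left(\frac1n\int\frac{am^2}{(m+a)^2}\,de_u\right)^{1/2}.\tag{4}$$
If $\sigma(u)<\infty$, letting $m\to\infty$ yields
$$\|A_n(u)\|\le\sigma(u)/\sqrt n.\tag{5}$$

Taking $m=n$ in (4) instead yields $\|A_n(u)\|^2\le2\int a/(n+a)\,de_u$. It remains to show that this integral is at most $v_n(u)$. Let $\Omega_\lambda$ be the $n\times n$ matrix with entries $\lambda^{|i-j|}$, so that $v_n(u)=n^{-2}\int\mathbf 1^\top\Omega_\lambda\mathbf 1\,de_u$. For $|\lambda|<1$ this is the covariance matrix of a first order autoregression, and
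$$y^\top\Omega_\lambda^{-1}y=y_1^2+\sum_{t=2}^n\frac{(y_t-\lambda y_{t-1})^2}{1-\lambda^2}.$$
Thus $\mathbf 1^\top\Omega_\lambda^{-1}\mathbf 1=1+(n-1)/a$. By the Cauchy–Schwarz inequality,
$$n^{-2}\,\mathbf 1^\top\Omega_\lambda\mathbf 1\ge\frac1{\mathbf 1^\top\Omega_\lambda^{-1}\mathbf 1}\ge\frac a{n+a}.$$
The inequality between the outer terms extends to $\lambda=\pm1$ by continuity. ∎

#### A.2.3 Proof of Corollary 5

Two independent variables in $[0,1]$ with distribution function $F$ have mean absolute difference $2\int F(1-F)\le1/2$. Conditioning on the region and on whether occlusion occurs gives $\|d\|^2\le\|d\|_1\le1/2$.

In part 1 the interval has length $n/(2r)$, so (3) is at most $2r\|d\|_1/n\le r/n$. Also $\ell=n/(2r\sqrt{12})$. For $\beta=\theta\in[0,1]$ the remainder in Theorem 4 is therefore at most
$$\frac1{\sqrt{12}\,r}+\frac1{\sqrt2\,n}\le\frac1r.$$

In part 2 the inner integral in (3) is the total variation distance between two Gaussians whose means differ by $D(w)$. It is at most $|D(w)|/(\sqrt{2\pi}\,\ell)\le\sqrt p/(2\ell)=r/n$. Now take $\beta$ to be $\theta$ times a coordinate vector. ∎

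### A.3 Proofs for Section 4

#### A.3.1 Two estimates for partial sums

Part 1 below is a Rosenthal-type inequality; see Paulin [2015] for related Bernstein inequalities. We prove it in the form that we need.

**Lemma 13.** *Let $\tau<\infty$, let $u$ be centred with $|u|\le1$, and write $\sigma=\sigma(u)$ and $\Sigma_m=\Sigma_m(u)$.*

1. *For every integer $m\ge1$, $\big\|\max_{t\le m}|\Sigma_t|\big\|_4\le C(\sigma\sqrt m+\tau)$.*
2. *There is a universal $A\ge32$ such that, if $\sigma>0$ and $m\ge A\tau^2/\sigma^2$ is an integer, then for every $k$,*
$$\mathbb P(\Sigma_{jm}>\Sigma_{(j-1)m}\text{ for }j=1,\dots,k)\le e^{-ck}.$$

*Proof.* Put $g:=(I-K_{\rm occ})^{-1}u$ and $G:=K_{\rm occ}g$. By (1),
$$\|g\|^2/\tau\le\|g\|^2-\|G\|^2=\sigma^2\le2\tau.\tag{6}$$
Write $\Sigma_m=\mathcal M_m+G(W_0)-G(W_m)$, where $\mathcal M_m:=\sum_{t\le m}(g(W_t)-G(W_{t-1}))$ is a martingale with $\|\mathcal M_m\|=\sigma\sqrt m$. Then (6) gives
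$$\big|\,\|\Sigma_m\|-\sigma\sqrt m\,\big|\le2\sigma\sqrt\tau.\tag{7}$$

*Part 1.* Let $b:=\lceil\tau\rceil$ and $\kappa:=\sigma^2b^3$. We have $|\Sigma_b|\le b$ and, by (7), $\|\Sigma_b\|\le3\sigma\sqrt b$. Hence $\|\Sigma_b\|_4^4\le9\kappa$.

Put $h(w):=\mathbb E[\Sigma_b\mid W_0=w]$, so that $G=\sum_{j\ge0}K_{\rm occ}^{jb}h$. Since
$$\|K_{\rm occ}^{jb}h\|_4^4\le b^2\|K_{\rm occ}^{jb}h\|^2\le9\kappa e^{-2j},$$
we get $\|G\|_4^4\le C\kappa$. The increments $\xi_j:=\mathcal M_{jb}-\mathcal M_{(j-1)b}$ therefore satisfy $\mathbb E\xi_j^2=b\sigma^2$ and $\mathbb E\xi_j^4\le C\kappa$.

Each $\xi_j$ depends only on $W_{(j-1)b},\dots,W_{jb}$. So the bound on the relaxation time gives $|\mathrm{Cov}(\xi_i^2,\xi_j^2)|\le C\kappa e^{-|i-j|}$. The martingale square function inequality [Burkholder, 1973] is the first step in
$$\mathbb E\max_{j\le k}\mathcal M_{jb}^4\le C\,\mathbb E\Big(\sum_{j\le k}\xi_j^2\Big)^2\le C\big((kb\sigma^2)^2+k\kappa\big).$$
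Also $\mathbb E\max_{0\le j\le k}G(W_{jb})^4\le Ck\kappa$ for $k\ge1$.

The claim is trivial for $m<b$. Otherwise take $k=\lfloor m/b\rfloor$. The sum moves by at most $b$ within a block, so
$$\big\|\max_{t\le m}|\Sigma_t|\big\|_4\le C(m^2\sigma^4+m\sigma^2b^2)^{1/4}+b\le C(\sigma\sqrt m+\tau).$$

*Part 2.* For any $A\ge32$, (6) gives $m\ge A\tau/2\ge16\tau$. Hence $\|\Sigma_m\|\ge\sigma\sqrt m/2$ by (7). Since $\tau\le\sigma\sqrt m$, part 1 gives $\|\Sigma_m\|_4\le C\|\Sigma_m\|$. As $\Sigma_m$ is centred, Hölder's inequality gives
$$\|\Sigma_m\|^3/\|\Sigma_m\|_4^2\le\|\Sigma_m\|_1\le2\|\Sigma_m\|\,\mathbb P(\Sigma_m<0)^{1/2}.$$
Thus $\mathbb P(\Sigma_m>0)\le1-c_0$, where $c_0>0$ does not depend on $A$.

Define the operator
$$\mathcal Hv(w):=\mathbb E\big[\mathbf 1\{\Sigma_m>0\}\,v(W_{2m})\mid W_0=w\big].$$
Splitting $v$ into its mean and its centred part gives
$$\|\mathcal H\|\le\sqrt{1-c_0}+e^{-m/\tau}\le\sqrt{1-c_0}+e^{-A/2}.$$
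Fix $A$ so that the right-hand side is below one. Keeping only the conditions with $j$ odd, the probability in question is at most $\langle1,\mathcal H^{\lceil k/2\rceil}1\rangle\le e^{-ck}$. ∎

#### A.3.2 Proof of Theorem 7

Fix $\theta\in[0,1]$. Put $Y:=\max_{t\le n}|\Sigma_t(f_\theta-\mu)|$ and $\Lambda:=t_2-t_1$. Lemma 13 gives $\|Y\|_4\le C(\sigma_\theta\sqrt n+\tau)$, and $|\hat\mu_\theta-\mu|\le Y/n$.

If $\sigma(d)=0$, then $d=0$ almost surely by (6), so $\hat\mu_{\rm win}=\hat\mu_\theta$ and we are done. Otherwise put
$$m_0:=\lceil A\tau^2/\sigma^2(d)\rceil\le2A\tau^2/\sigma^2(d).$$

Let $m$ be an integer with $m_0\le m\le n$. If $\Lambda<m$, the continuous function $t\mapsto\Sigma_{t+m}(d)-\Sigma_t(d)$ has no zero on $[0,n-m]$, and so has constant sign. Applying part 2 of Lemma 13 to $d$ and to $-d$ gives
$$\mathbb P(\Lambda<m)\le Ce^{-cn/m}\qquad\text{for all integers }m\ge m_0,\tag{8}$$
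the case $m>n$ being trivial.

If $\Lambda>0$, all the $f_\theta$ have the same average over $[t_1,t_2]$, so $|\tilde\mu-\mu|\le2Y/\Lambda$. Next, $\hat\mu_{\rm win}$ is the point nearest to $\tilde\mu$ in the interval with endpoints $\hat\mu_0$ and $\hat\mu_1$, and this interval contains $\hat\mu_\theta$. Hence $\hat\mu_{\rm win}$ lies between $\tilde\mu$ and $\hat\mu_\theta$, and is within $|\Sigma_n(d)|/n$ of $\hat\mu_\theta$. Therefore
$$n|\hat\mu_{\rm win}-\mu|\le Y+2Y\frac n\Lambda\mathbf 1\{\Lambda\ge m_0\}+|\Sigma_n(d)|\,\mathbf 1\{\Lambda<m_0\}.$$

For $x>0$ the event $\{m_0\le\Lambda<n/x\}$ is empty unless $n/x>m_0$. In that case (8) with $m=\lceil n/x\rceil\le2n/x$ bounds its probability by $Ce^{-cx}$. So $\|(n/\Lambda)\mathbf 1\{\Lambda\ge m_0\}\|_4\le C$, and the first two terms have $L^2$ norm at most $C\|Y\|_4$.

For the last term put $y:=n/m_0$, so that $\sigma(d)\sqrt n\le C\tau\sqrt y$. By Lemma 13 and (8), its $L^2$ norm is at most
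$$\|\Sigma_n(d)\|_4\,\mathbb P(\Lambda<m_0)^{1/4}\le C\tau(1+\sqrt y)e^{-cy}\le C\tau.\qquad∎$$

### A.4 Proofs for Section 5

We use Le Cam's two-point argument [Tsybakov, 2009, Chapter 2]. Suppose the laws of the output under two hypotheses both dominate a common measure of mass $\omega$, and the two values of $\mu$ differ by $\Delta$. Every output is at least $\Delta/2$ from one of these values. So under one of the hypotheses,
$$\mathbb P(|\hat\mu-\mu|\ge\Delta/2)\ge\omega/2.\tag{9}$$
All the examples below have $\alpha\equiv1$.

#### A.4.1 Proof of Theorem 9

For the upper bound, use whichever has the best guarantee among the constant $1/2$, the estimator of Corollary 5 and the estimator of Theorem 7. For the lower bound we treat the two terms separately.

**The first term.** Let $\mathsf X=\{0,1\}$, with each point a region, and let $f(x)=x$ and $K=(1-s^{-2})I+s^{-2}P$. The relaxation time is $s^2\le\tau$, and $\sigma_0^2\le(2s^2-1)/4\le s^2$.

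Compare $\mu=1/2+\delta$ with $\mu=1/2$, where $\delta:=\frac14(1+n/s^2)^{-1/2}$. The two targets have Kullback–Leibler divergence at most $4\delta^2$. By convexity, a step of $K$ from any point has divergence at most $4\delta^2/s^2$. By the chain rule, the whole run has divergence at most $4\delta^2(1+n/s^2)=1/4$. Pinsker's inequality gives $\omega\ge1/2$ in (9), so $\mathcal R\ge\delta/4$.

**The second term.** We hide a small slow mode in two ways. One makes the plain average accurate, and the other makes the occluded average accurate.

*Construction.* Let $k:=\lceil80(1+r+n/\tau)\rceil$, and let $N$ be a large multiple of $k(k+1)(2k-1)$. Take $\mathsf X=\{1,2,3\}\times\{1,\dots,N\}$, and call the first coordinate of a state its *type*. Types 1 and 2 form $\mathsf X_1$, type 3 forms $\mathsf X_2$, and $f$ is the indicator of type 1.

Under hypothesis $j\in\{0,1\}$, the target $P$ is uniform within each type. A hidden set $H$ is chosen uniformly at random among the sets containing a prescribed fraction $\eta$ of each type. The parameters are:

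| $j$ | Masses of the types | Fractions $\eta$ | $\varepsilon:=P(H)$ |
|---|---|---|---|
| 0 | $\frac13\left(1,\ \frac{k-1}k,\ \frac{k+1}k\right)$ | $\left(\frac1k,\ 0,\ \frac2{k+1}\right)$ | $\frac1k$ |
| 1 | $\frac13\left(\frac{2k}{2k-1},\ \frac{2k-2}{2k-1},\ 1\right)$ | $\left(\frac1k,\ 0,\ \frac1{2k-1}\right)$ | $\frac1{2k-1}$ |

Three facts follow from the table:

- The distributions $P_1$ and $P_2$ do not depend on $j$, so the scheme always receives the same input.
- The two values of $\mu$ differ by $\Delta=1/(3(2k-1))$.
- Each type has probability $1/3$ under $P(\cdot\mid H^c)$.

Let $E$ resample from $P(\cdot\mid H)$ on $H$ and from $P(\cdot\mid H^c)$ on $H^c$. Put $K:=(1-1/\tau)E+P/\tau$. This kernel is reversible and positive, with relaxation time $\tau$.

Under hypothesis 0, type 1 has mass $1/3$ and so is independent of $H$. Then $Kf=\mu$ and $\sigma_0^2=\mathrm{Var}_P(f)\le1$. Under hypothesis 1, type 3 has mass $1/3$, so the region is independent of $H$. Then $K\overrightarrow Pf=\mu$, and $\sigma_1^2=\mathrm{Var}_P(f)\le1$ by (2). All these problems therefore belong to $\mathcal C(s,\tau)$.

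*Truncation.* Modify the scheme so that, if it would exceed $m:=\lfloor8r\rfloor$ restarts, it instead finishes the run without restarting and outputs zero. By Markov's inequality, this changes its behaviour with probability at most $1/8$ on each problem.

*Likelihood.* Fix the internal randomness of the modified scheme, and fix $(x_0,\dots,x_n)\in\mathsf X^{n+1}$. These determine the chosen points $x_0^+,\dots,x_{n-1}^+$. Let $F$ be the set of all the $x_t$ and $x_t^+$. It contains at most $m$ points other than the $x_t$.

Write $\eta(x)$ for the fraction attached to the type of $x$. For any $H$ disjoint from $F$, the probability of observing $(x_0,\dots,x_n)$ is
$$(1-\varepsilon)(1-\varepsilon/\tau)^n\prod_{t=0}^n\frac1{3N(1-\eta(x_t))}.$$
We have $|F|\le2n+1$ and $\eta\le2/k$. So as $N\to\infty$, uniformly in $F$,
$$\mathbb P(H\cap F=\emptyset)=(1+o(1))\prod_{x\in F}(1-\eta(x))\ge(1-o(1))\,(1-2/k)^m\prod_{t=0}^n(1-\eta(x_t)).$$
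Multiplying the last two displays, the factors $1-\eta(x_t)$ cancel. Under either hypothesis the sequence thus has probability at least
$$(1-o(1))\left(1-\frac{1+n/\tau+16r}k\right)(3N)^{-(n+1)}\ge\frac34\,(3N)^{-(n+1)}$$
for large $N$.

*Conclusion.* Summing over sequences and averaging over the internal randomness gives (9) with $\omega=3/4$. So for some $j$ and some $H$, the modified scheme errs by at least $\Delta/2$ with probability at least $3/8$. On that problem the original scheme does so with probability at least $1/4$. Hence
$$\mathcal R\ge\frac\Delta4\ge\frac c{1+r+n/\tau}.\qquad∎$$

#### A.4.2 Proof of Theorem 10

**Upper bound.** If $r<1$ or $n<s^2$, output $1/2$. Otherwise run Algorithm 1 with no balance, swapping independently with probability $q:=r/n$. This scheme is blind. Swaps preserve $P_{\rm occ}$, so the proof of (5) applies unchanged.

Apply Lemma 12 to the pairs $(W_t,W_t^+)$ for $1\le t\le n-1$, with $M$ the random swap. Since $Md=(1-2q)d$, the function $g=d/(2q)$ satisfies $(I-M)g=d$ and $\|g\|^2-\|Mg\|^2\le1/q$. Allowing for the two end terms gives $\|A_n(d)\|\le r^{-1/2}+1/n$. The error is therefore at most $s/\sqrt n+r^{-1/2}+1/n$.

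**Lower bound.** The first term follows from Theorem 9. For the second, let $L:=\lceil4\sqrt{1+r}\,\rceil$ and $\Delta:=1/(16L+2)$, and put
$$\mathsf X:=\{0,\dots,8L+1\},\qquad f(x):=\tfrac12+(-1)^xx\Delta.$$
The regions are the pairs $\{2i,2i+1\}$. Call $\{2j-1,2j\}\cap\mathsf X$ the $j$th *cell*, and let $E$ resample uniformly within the current cell. Take $K=(1-1/\tau)E+P/\tau$ under each of two hypotheses:

- Under hypothesis 0, $P$ is uniform on $\{1,\dots,8L\}$. The mean of $f$ on every cell of positive mass is $\mu=(1+\Delta)/2$, so $\sigma_0\le1$.
- Under hypothesis 1, $P$ is uniform on $\mathsf X$. The mean of $f$ on every region is $\mu=(1-\Delta)/2$, so $\sigma_1\le1$.

Both problems lie in $\mathcal C(s,\tau)$, and their $P_i$ differ only in the two end regions.

Let $\mathcal G$ be the event that $X_0$ lies in one of the cells $L+1,\dots,3L$ and that all $n$ steps use the component $E$. Under either hypothesis,
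$$\mathbb P(\mathcal G)\ge\frac{4L}{8L+2}\Big(1-\frac1{2n}\Big)^n\ge\frac15.$$
Condition on $\mathcal G$, and stop the run if the cell index reaches distance $L$ from its starting value. No end region is met before then, so the stopped run has the same law under both hypotheses.

Only restarts change the cell. Given its cell and the past, $X_t$ is uniform on that cell. A blind decision to use $Z_t$ therefore moves the index up or down by one with probability $1/4$ each. So the stopped displacement is a martingale whose quadratic variation is at most the number of restarts. That number has conditional expectation at most $5r$. By Chebyshev's inequality, the run is stopped with conditional probability at most $5r/L^2\le1/2$.

Hence (9) holds with $\omega=1/10$, and $\mathcal R_{\rm blind}\ge c\Delta\ge c/\sqrt{1+r}$. ∎
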